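# On Optimal Underranking in Exactly Group-Fair Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Re-ranking a list so that every stretch of it represents all groups pushes some individuals down. Gorantla, Deshpande and Louis measure this cost by *underranking*, the largest ratio of an item's new rank to its true rank. When representation bounds are imposed on every $k$ consecutive ranks, their algorithm relaxes the bounds by factors $1\pm\epsilon$, where $\epsilon$ can exceed $1$. Its underranking guarantee also falls short of their lower bound.

We remove both losses. We give a greedy algorithm that satisfies the bounds exactly in every $k$ consecutive ranks, on a longer prefix of the ranking, and whose underranking matches the lower bound. We then study the smallest underranking achievable on a given input. We show that computing it is NP-hard, and we give a polynomial-time approximation scheme with exact group fairness for any number of groups. The optimum can also be matched in polynomial time if each bound may be missed by one item.

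## 1 Introduction

Ranked lists determine which applicants are interviewed, which products are bought and which articles are read. A list that leaves a social group out of its visible positions can reinforce that group's disadvantage [Nob18, Cas19]. A common remedy is to re-rank the list under representation constraints. Such a remedy is easier to defend if the constraints actually hold and if no individual is demoted much more than they require.

**Fairness in ranking.** Gorantla, Deshpande and Louis [GDL21] made this tension precise. Items belong to $\ell$ disjoint groups, and group $l$ must receive between $\beta_lk$ and $\alpha_lk$ of every $k$ consecutive ranks. The cost to individuals is the underranking. Write $\alpha_{\min}=\min_l\alpha_l$, $\alpha_{\max}=\max_l\alpha_l$ and $l_*=\arg\min_l\beta_l$. They showed that some inputs force underranking at least

$$\gamma_0=\frac{1}{\min\{\alpha_{\min},\,1-\sum_{l\ne l_*}\beta_l\}}.$$

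They attain $\gamma_0$ when all $\alpha_lk,\beta_lk$ are integers and only disjoint blocks of $k$ ranks are constrained. For overlapping windows, their main theorem [GDL21, Theorem 3.2] is the following. Suppose that every group has at least $n$ items, $\beta_l<\alpha_l$ for all $l$, and $\sum_l\beta_l<1<\sum_l\alpha_l$. Set

$$\epsilon=\frac2k\left(1+\max\left\{\frac{\ell}{\sum_l\alpha_l-1},\ \frac{\ell}{1-\sum_l\beta_l},\ \max_l\frac{2}{\alpha_l-\beta_l}\right\}\right),\qquad B=\left\lfloor\frac{\epsilon k}2\right\rfloor .$$

Then one can efficiently achieve underranking

$$\frac{1}{\min\{\alpha_{\min}-\frac1B,\ 1-\sum_{l\ne l_*}\beta_l-\frac{\ell-1}{B}\}}\tag{1}$$

while meeting the relaxed bounds $(1-\epsilon)\beta_lk$ and $(1+\epsilon)\alpha_lk$ in the top $\lfloor n/\alpha_{\max}\rfloor-B$ ranks. To our knowledge, this is still the best guarantee for the problem.

The relaxation can be large. Suppose that each of two groups should receive between 45 and 55 of every 100 consecutive ranks. Then $\epsilon=0.42$, so the theorem promises only between 27 and 78, with underranking about $1.99$. Our first result gives between 45 and 55, with the optimal underranking $\gamma_0\approx1.82$.

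**Our contributions.** All our results allow any number of groups and any window length.

- We give a greedy algorithm with exact group fairness in the top $\lfloor n/\alpha_{\max}\rfloor$ ranks and optimal worst-case underranking (Theorem 3.2). When all $\alpha_lk,\beta_lk$ are integers, its guarantee is $\gamma_0$. It needs no slack in the constraints, and it gives each group its own optimal bound.
- We approximate the smallest underranking of the *given input* within a factor $1+\delta$, with exact group fairness and no assumption on group sizes (Theorem 3.3). The optimum itself can be matched if each bound may be missed by one item (Theorem 3.4).
- We show that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm is both exactly fair and exactly optimal on every input (Theorem 3.5).

**Related work.** Most re-ranking algorithms constrain prefixes of the list [ZBC+17, CSV18, CDKS22] or disjoint blocks [GMDL23]. The work closest to our per-input results is that of García-Soriano and Bonchi [GB21]. Under prefix constraints, they exactly optimize the treatment of the worst-off individual, for a class of objectives that includes underranking. Theorem 3.5 shows that this becomes hard for overlapping windows. Ghosh et al. [GDB+26] reorder data streams to maximize the number of fair blocks in sliding windows, which is a different objective from limiting demotion.

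Several of our ingredients are known. Our algorithm selects its first $k$ items by a rule used in [CDKS22], and orders them using the upper-quota condition of Balinski and Young [BY75]. Theorem 3.4 applies the classical rounding of prefix counts from the chairman assignment problem [Tij80]. Our approximation scheme uses bounded augmentation steps, as in $n$-fold integer programming [HOR13], and bounds these steps by the Steinitz lemma, following [EW18, AFJ+24]. The new ingredients are the analysis of greedy choices across overlapping windows, the reduction to a bounded number of checkpoints linked by a flow, and the hardness construction.

## 2 Preliminaries

We name the $N$ items $1,\dots,N$ by their true ranks, and call $i$ *better* than $j$ if $i<j$. The items are partitioned into nonempty groups $G_1,\dots,G_\ell$ of sizes $n_1,\dots,n_\ell$. A *ranking* is a permutation $\sigma$ of $[N]$, where $\sigma(j)$ is the rank of item $j$. We write $S_l(t)$ for the number of items of $G_l$ in the top $t$ ranks, and $(t,t']$ for $\{t+1,\dots,t'\}$. A *window* is a set $(t-k,t]$ of $k$ consecutive ranks.

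Since counts are integers, the parameters $\alpha_l,\beta_l\in[0,1]$ act only through the *quotas* $b_l=\lceil\beta_lk\rceil$ and $u_l=\lfloor\alpha_lk\rfloor$. The next two definitions are from [GDL21].

**Definition 2.1 (Group fairness).** A window is *fair* if, for every $l$, it contains between $b_l$ and $u_l$ items of $G_l$. For $k\le T\le N$, a ranking is *fair in the top $T$ ranks* if every window contained in $[T]$ is fair.

**Definition 2.2 (Underranking).** The *underranking* of $\sigma$ is $\max_j\sigma(j)/j$.

Let $\gamma^*(T)$ be the least underranking of a ranking that is fair in the top $T$ ranks, or $\infty$ if there is none. The maximum in Definition 2.2 ranges over all $N$ items.

The *capacity* of group $l$ is

$$c_l=\min\Big\{u_l,\ k-\sum_{m\ne l}b_m\Big\},$$

and $c_{\min}=\min_lc_l$. We assume throughout that $b_l\le u_l$ and $c_l\ge1$ for all $l$, and that $\sum_lb_l\le k\le\sum_lu_l$. These assumptions say only that the quotas allow each group to appear in some fair window.

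A window is fair if and only if, for every $l$, it contains between $b_l$ and $c_l$ items of $G_l$. In particular, $b_l\le c_l\le k$ and $\sum_lc_l\ge k$. If all $\alpha_lk,\beta_lk$ are integers, then $k/c_{\min}=\gamma_0$.

We use two standard facts.

**Lemma 2.3 (Flow integrality).** Consider unknowns $z_{l,i}$ for $l\in[\ell]$ and $0\le i\le Q$. Impose integer bounds on each $z_{l,i}$ and on each increment $z_{l,i}-z_{l,i-1}$, and prescribe an integer value for each sum $\sum_l(z_{l,i}-z_{l,i-1})$. Feasibility can be tested in polynomial time. If a real solution exists, an integer solution can be found in polynomial time.

*Proof.* Take a root, hubs $1,\dots,Q$, and nodes $(l,i)$, identifying $(l,0)$ and $(l,Q+1)$ with the root. Send $z_{l,i}$ from $(l,i)$ to $(l,i+1)$. Send the $i$th prescribed sum from the root to hub $i$, and send $z_{l,i}-z_{l,i-1}$ from hub $i$ to $(l,i)$. The solutions are exactly the circulations in this network that obey the given integer bounds. ∎

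**Lemma 2.4 (Steinitz lemma [GS80]).** If vectors in $\mathbb R^\mu$ have norm at most $\Delta$ and sum to zero, they can be ordered so that every partial sum has norm at most $\mu\Delta$. This holds for any norm.

## 3 Trade-off between Underranking and Exact Group Fairness

We begin with the lower bound of [GDL21, Theorem 3.1], restated for each group and for integer quotas.

**Theorem 3.1 (Lower bound).** Let $q\ge1$ be an integer, and suppose that the best $qc_l+1$ items all belong to $G_l$. Every ranking that is fair in the top $qk$ ranks gives one of these items a rank of at least $qk+1$. Its underranking is therefore at least $(qk+1)/(qc_l+1)$, which tends to $k/c_l$ as $q\to\infty$.

*Proof.* The top $qk$ ranks split into $q$ fair windows, so they contain at most $qc_l$ items of $G_l$. ∎

Our first main result attains this bound for all groups at once.

**Theorem 3.2 (Optimal trade-off).** Let $T$ be an integer with $k\le T\le\min_lkn_l/c_l$. In time $O(N+T\ell)$, Algorithm 1 computes a ranking $\sigma$ with the following properties.

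1. Every item $j\in G_l$ has $\sigma(j)\le1+(j-1)k/c_l$. In particular, the underranking is at most $k/c_{\min}$.
2. The ranking is fair in the top $T$ ranks.
3. For all $l$ and all $t\le T$, we have $S_l(t)\le\lceil c_lt/k\rceil$.

For $j=qc_l+1$, the first bound equals $qk+1$, exactly as in Theorem 3.1. If every group has at least $n$ items, then $kn_l/c_l\ge n/\alpha_{\max}$, so the guarantee covers the top $\lfloor n/\alpha_{\max}\rfloor$ ranks.

Theorem 3.2 implies the main theorem of [GDL21] for all parameters allowed there. To see this, apply it with window length $k'=\max\{k,B\}$. (If $n/\alpha_{\max}<k'$, their fairness claim is empty and the true ranking suffices.) The number $k'$ exceeds each term of the maximum defining $\epsilon$, so the rounded quotas satisfy our standing assumptions. Each rounding loses less than one item, so $k'/c_{\min}$ is at most (1). If $k'=k$, we obtain exact fairness. If $k'>k$, then $\epsilon>2$ and their lower bounds are vacuous. In that case, any $k$ consecutive ranks lie in a fair window of length $B$, so they contain at most $\alpha_lB\le(1+\epsilon)\alpha_lk$ items of $G_l$.

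A particular input may admit much smaller underranking than the worst case. The remaining results compete with $\gamma^*(T)$. The two algorithms apply to every $T$ with $k\le T\le N$ and to arbitrary group sizes.

**Theorem 3.3 (Approximation scheme).** For every fixed $\delta\in(0,1/2]$, a polynomial-time algorithm either correctly reports that $\gamma^*(T)=\infty$, or computes a ranking that is fair in the top $T$ ranks and has underranking at most $(1+\delta)\gamma^*(T)$.

**Theorem 3.4 (Additive violation).** If $\gamma^*(T)<\infty$, one can compute in polynomial time a ranking with underranking at most $\gamma^*(T)$ in which every window within the top $T$ ranks contains between $b_l-1$ and $u_l+1$ items of $G_l$, for every $l$.

**Theorem 3.5 (Hardness).** Given a rational $\gamma$, deciding whether $\gamma^*(T)\le\gamma$ is NP-hard, even if every group has at least $T$ items. Unless $\mathrm P=\mathrm{NP}$, the running time in Theorem 3.3 cannot be polynomial in both $N$ and $1/\delta$.

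> **Algorithm 1.**
>
> 1. Put the best $b_l$ items of each group $G_l$ into a set $P$. Scan the other items in true order. Add a scanned item of $G_l$ to $P$ if $|P|<k$ and $|P\cap G_l|<c_l$.
> 2. For $t=1,\dots,k$, call group $l$ *open at $t$* if $S_l(t-1)<c_lt/k$. Give rank $t$ to the best unranked item of $P$ whose group is open.
> 3. For $t=k+1,\dots,T$, call group $l$ *open at $t$* if putting an item of $G_l$ at rank $t$ would make the window $(t-k,t]$ fair. Give rank $t$ to the best unranked item whose group is open.
> 4. Append the remaining items in true order.

**Overview of Algorithm 1 and proof outline.** Steps 1 and 2 build a fair first window and spread each group through it. Step 3 is greedy. The central observation is that while an item of $G_l$ is waiting, every window contains at least $c_l$ better items. If $G_l$ recently reached its capacity, then each of its positions is offered to it again $k$ steps later. Otherwise, a worse item can be placed only to meet a lower quota.

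For Theorems 3.3 and 3.4, we express underranking through deadlines. The approximation scheme specifies the counts $S_l(t)$ only at certain checkpoints, and fills the gaps without breaking any window. Apart from a bounded number of early checkpoints, finding these counts is a flow problem. We handle the early checkpoints by local search.

### 3.1 Proof of Theorem 3.2

**Lemma 3.6.** Algorithm 1 is well defined and satisfies properties 2 and 3. It ranks the items of each group in true order. In Step 3, the group holding rank $t-k$ is open at $t$, and every open group has an unranked item.

*Proof.* Since $T\ge k$, we have $n_l\ge c_l$. As $\sum_lc_l\ge k$, Step 1 ends with $|P|=k$. The set $P$ consists of the best $W_l$ items of each $G_l$, where $b_l\le W_l\le c_l$. Each later choice takes the best unranked item of some group, which gives the claim about true order.

In Step 2,

$$\sum_lS_l(t-1)=t-1<\sum_lW_lt/k.$$

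Hence some $l$ has $S_l(t-1)<W_lt/k$. This group is open and has an unranked item in $P$. Ranking an item of an open group keeps $S_l(t)\le\lceil c_lt/k\rceil$. At the end of Step 2, the first window is $P$, which is fair.

In Step 3, repeating the group at rank $t-k$ reproduces the counts of the preceding window, so this group is open. If $l$ is any open group, then by induction

$$S_l(t-1)+1\le S_l(t-k)+c_l\le\lceil c_lt/k\rceil\le n_l .$$

Thus $G_l$ has an unranked item, and choosing it preserves property 3. Each new window is fair by construction. ∎

Fix an item $j\in G_l$. Call a rank $p<\sigma(j)$ *good* if it holds an item better than $j$, and *bad* otherwise. Let $g(t)$ be the number of good ranks in $[t]$. By Lemma 3.6, such a rank $p$ is good if it is held by $G_l$. It is also good if $k<p\le T$ and $l$ is open at $p$, since $j$ was then a candidate for it.

**Lemma 3.7.** If $k\le t\le T$ and $t<\sigma(j)$, then the window $(t-k,t]$ has at least $c_l$ good ranks.

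*Proof.* We distinguish two cases.

**Case 1:** For some $s$ with $\max\{k,t-k\}\le s\le t$, the window $(s-k,s]$ contains $c_l$ items of $G_l$.

Let $p$ be the rank of one of these items. If $p>t-k$, then $p$ is a good rank in $(t-k,s]$. Otherwise $p+k\in(s,t]$. Group $l$ is open at $p+k$ by Lemma 3.6, so $p+k$ is good. This gives $c_l$ distinct good ranks in $(t-k,t]$.

**Case 2:** There is no such $s$.

We claim that each group $m\ne l$ holds at most $b_m$ bad ranks in $(t-k,t]$. Suppose it holds at least one, and let $p$ be the last.

First let $p>k$. Then $l$ is not open at $p$. The window $(p-k,p]$ is fair and contains fewer than $c_l$ items of $G_l$. Replacing its last item by an item of $G_l$ can therefore break only the lower quota of $m$. Hence this window contains exactly $b_m$ items of $G_m$. It also includes all bad ranks held by $m$ in $(t-k,t]$, which gives the claim.

Now let $p\le k$. Then $t-k<k$, and the case assumption with $s=k$ gives $|P\cap G_l|<c_l$. Since $j\notin P$, the set $P$ was already full when the scan reached $j$. Every item added during the scan is therefore better than $j$. The bad ranks of $m$ in $[k]$ can hold only its $b_m$ initial items, which again gives the claim.

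The window thus has at least $k-\sum_{m\ne l}b_m\ge c_l$ good ranks. ∎

**Lemma 3.8.** If $0\le t\le k$ and $t<\sigma(j)$, then $g(t)\ge c_lt/k$.

*Proof.* This is clear if $[t]$ has no bad rank. Otherwise let $p$ be its last bad rank. Since $g(t)=g(p)+t-p$ and $c_l\le k$, it suffices to prove $g(p)\ge c_lp/k$.

If $j\in P$, then $l$ was not open at $p$. Hence $g(p)\ge S_l(p-1)\ge c_lp/k$.

Suppose $j\notin P$, and let $a_m$ count the items of $P\cap G_m$ that are better than $j$. Then $a_m\le c_m$, and Lemma 3.7 applied to the first window gives $\sum_ma_m\ge c_l$. For each $m$, there are two possibilities:

- All these $a_m$ items are ranked before $p$.
- One of them is still unranked. Then $m$ is not open at $p$, so $S_m(p-1)\ge c_mp/k$. All the ranked items of $G_m$ are better than the unranked one, and hence better than $j$.

In both cases, $m$ holds at least $a_mp/k$ good ranks in $[p]$. Summing over $m$ finishes the proof. ∎

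*Proof of Theorem 3.2.* Properties 2 and 3 are in Lemma 3.6. For property 1, put $t=\min\{\sigma(j)-1,T\}$ and write $t=qk+r$ with $0\le r<k$. Apply Lemma 3.8 to the top $r$ ranks, and Lemma 3.7 to each of the next $q$ disjoint windows. This gives $g(t)\ge c_lt/k$.

Any ranks strictly between $t$ and $\sigma(j)$ were filled in Step 4, so they are good. Only $j-1$ items are better than $j$. Therefore

$$j-1\ \ge\ \frac{c_lt}{k}+\big(\sigma(j)-1-t\big)\ \ge\ \frac{c_l}{k}\big(\sigma(j)-1\big).$$

Steps 1 and 4 take time $O(N)$. If we maintain the window counts and a queue for each group, each rank in Steps 2 and 3 takes time $O(\ell)$. ∎

### 3.2 Proof of Theorems 3.3 and 3.4

If $\gamma^*(T)$ is finite, it is a ratio $a/j\ge1$ with $a,j\in[N]$. We try all these candidates. For a candidate $\gamma$, the *deadline* of item $j$ is $d_j=\lfloor\gamma j\rfloor$. Deadlines are strictly increasing, since $\gamma\ge1$. Let

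$$D_l(t)=|\{j\in G_l:d_j\le t\}|.$$

Every ranking with underranking at most $\gamma$ satisfies $S_l(t)\ge D_l(t)$ for all $l$ and $t$.

A *pattern* is a word $x_1\cdots x_T$ over $[\ell]$ that uses each letter $l$ at most $n_l$ times. It induces a ranking: give the positions of $l$ to the best items of $G_l$ in true order, and append the unused items in true order. We write $S(t)$ and $D(t)$ for the vectors of counts.

**Lemma 3.9.** Consider the ranking induced by a pattern. If $t\le T$ and $S(t)\ge D(t)$, then every item with $d_j\le t$ has rank at most $t$. If $S(T)\ge D(T)$, then every item with $d_j>T$ has rank at most $d_j$.

*Proof.* The items of $G_l$ with deadline at most $t$ are its best $D_l(t)$ items. This proves the first statement.

For the second, let $1,\dots,J$ be the items with deadline at most $T$. They all lie in the top $T$ ranks, so an item $j>J$ has rank at most $T+j-J$. Since $d_{J+1}\ge T+1$ and deadlines strictly increase, $T+j-J\le d_j$. ∎

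Consider the following linear program in real variables $R_l(t)$, for $0\le t\le T$:

$$\begin{gathered}
R_l(0)=0,\qquad D_l(t)\le R_l(t)\le n_l,\qquad \sum_lR_l(t)=t,\\
R_l(t-1)\le R_l(t)\quad(t\ge1),\qquad b_l\le R_l(t)-R_l(t-k)\le u_l\quad(t\ge k).
\end{gathered}\tag{2}$$

For $\gamma=\gamma^*(T)$, the counts of an optimal ranking satisfy (2).

*Proof of Theorem 3.4.* Take the least candidate $\gamma$ for which (2) has a solution $R$. Then $\gamma\le\gamma^*(T)$. By Lemma 2.3, we can find integers $S_l(t)\in\{\lfloor R_l(t)\rfloor,\lceil R_l(t)\rceil\}$ whose increments are nonnegative and sum to $1$ at each step. These are the counts of a pattern with $S\ge D$. By Lemma 3.9, the induced ranking meets every deadline.

Each window count differs from $R_l(t)-R_l(t-k)$ by less than $2$. Being an integer, it lies in $[b_l-1,u_l+1]$. ∎

We turn to Theorem 3.3. Set

$$s=\lceil1/\delta\rceil,\qquad h=\lceil k/s\rceil,\qquad r=T\bmod k,\qquad t_0=\min\{T,sk+r\}.$$

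Let $H$ consist of the integers in $[0,t_0]$ whose residue modulo $k$ is either $r$ or a multiple of $h$. Its size $\mu$ is at most $(s+1)^2$. Put $t_i=t_0+ik$ for $1\le i\le Q$, where $Q=(T-t_0)/k$. The *checkpoints* are the elements of $H\cup\{t_1,\dots,t_Q\}$. They have three properties.

- The points $0,k,t_0$ lie in $H$, the point $T$ is a checkpoint, and consecutive checkpoints differ by at most $k$.
- If $t\ge k$ is a checkpoint, so is $t-k$.
- For $p\in(k,T]$, the first checkpoint at or after $p$ is at most $(1+\delta)p$. If $p\le t_0$, the gap is at most $h-1<k/s$. If $p>t_0$, the gap is less than $k$ and $p>sk$.

A *draft* assigns an integer $X_l(t)$ to each group $l$ and checkpoint $t$, subject to the following conditions.

- **(a)** $X_l(0)=0$ and $D_l(t)\le X_l(t)\le n_l$.
- **(b)** $X_l(t)\le X_l(t')$ for consecutive checkpoints $t<t'$.
- **(c)** $b_l\le X_l(t)-X_l(t-k)\le u_l$ for checkpoints $t\ge k$.
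- **(d)** $\sum_l\big(X_l(t_i)-X_l(t_{i-1})\big)=k$ for $1\le i\le Q$.

Every constraint in (b) or (c) links either two points of $H$ or a pair $t_{i-1},t_i$. The *error* of a draft is the vector

$$e(X)=\Big(t-\sum_lX_l(t)\Big)_{t\in H}.$$

A draft is *exact* if its error is zero. By (d), an exact draft has $\sum_lX_l(t)=t$ at every checkpoint. For $\gamma=\gamma^*(T)$, the counts of an optimal ranking form an exact draft.

**Lemma 3.10.** From an exact draft $X$, one can construct in polynomial time a ranking that is fair in the top $T$ ranks and has underranking at most $(1+\delta)\gamma$.

*Proof.* We build a pattern from left to right so that $S(t)=X(t)$ at every checkpoint. Let $t<t'$ be consecutive checkpoints. Either $t'\le k$ or $t\ge k$.

**Case 1:** $t'\le k$. For each $l$ and each $a$ with $X_l(t)<a\le D_l(t')$, the $a$th best item of $G_l$ has its deadline in $(t,t']$. Write $l$ at that deadline. These positions are distinct, and $l$ is written at most $X_l(t')-X_l(t)$ times. Fill the other positions so as to reach the counts $X(t')$. Then $S(p)\ge D(p)$ for every $p\in(t,t']$. Once position $k$ is reached, the first window is fair by (c).

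**Case 2:** $t\ge k$. The interval $(t-k,t'-k]$ is already filled, and its endpoints are checkpoints. Copy it into $(t,t']$. Compare the copy with the required counts $X(t')-X(t)$, which have the same total. Replace surplus letters by deficient letters, one at a time, until the counts agree.

No letter is both removed and inserted. Hence, for each $l$, the difference $\mathbf 1[x_p=l]-\mathbf 1[x_{p-k}=l]$ is nonnegative throughout $(t,t']$ or nonpositive throughout. This difference is the change in the window count of $l$ at step $p$. The window count therefore moves monotonically from $X_l(t)-X_l(t-k)$ to $X_l(t')-X_l(t'-k)$. Both values lie in $[b_l,u_l]$, so all intermediate windows are fair.

By Lemma 3.9, every deadline that is at most $k$ or greater than $T$ is met. Any other item $j$ is ranked no later than the first checkpoint at or after $d_j$, which is at most $(1+\delta)d_j$. ∎

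It remains to find an exact draft. The next lemma splits the difference of two drafts into steps, each of which changes at most two groups on $H$.

**Lemma 3.11.** For drafts $X$ and $Y$, there is a decomposition $Y-X=\sum_{a\in A}f^a$ with the following properties.

1. For every $I\subseteq A$, the sum $X+\sum_{a\in I}f^a$ is a draft.
2. On $[\ell]\times H$, each $f^a$ is a sum of at most two vectors, each supported on one group and having entries in $\{0,\pm1\}$.

*Proof.* Put $V=Y-X$. For each group $l$, sign $\eta\in\{\pm1\}$ and integer $v\ge1$, consider the set of checkpoints

$$L=\{t:\eta V_l(t)\ge v\}.$$

For fixed $l$, the functions $\eta\mathbf 1_L$ sum to $V_l$. Join two points of $L$ if both lie in $H$, or if they are $t_{i-1}$ and $t_i$ for some $i$. For each connected component $L'$, call $\eta\mathbf 1_{L'}$, placed in the coordinates of group $l$, a *piece*. The pieces sum to $V$.

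Every nonzero value of a piece has the sign of the corresponding value of $V$. Now let $t,t'$ be linked by (b) or (c). At most one component of $L$ meets $\{t,t'\}$. So the difference of a piece across this pair is either zero or $\eta(\mathbf 1_L(t')-\mathbf 1_L(t))$. If it is nonzero, it has the sign of $V_l(t')-V_l(t)$. Consequently, when any collection of pieces is added to $X$, every value and every constrained difference lies between its values in $X$ and $Y$. This preserves (a)–(c).

To preserve (d), define

$$\partial_if=\sum_l\big(f_l(t_i)-f_l(t_{i-1})\big)\qquad(1\le i\le Q).$$

A component meets $t_0,\dots,t_Q$ in a possibly empty run of consecutive points. So a piece has $\partial_if\in\{0,\pm1\}$, and this is nonzero for at most two indices $i$. If the component meets $H$, its run is empty or starts at $t_0$, and there is at most one such index.

Since $\partial_iV=0$, for each $i$ we can match the pieces having $\partial_if=1$ with those having $\partial_if=-1$. These matchings form a multigraph of maximum degree two on the pieces. Pieces that meet $H$ have degree at most one, so each connected component of the multigraph contains at most two of them. Let the $f^a$ be the sums of the pieces in these connected components. Then $\partial_if^a=0$ for all $i$, and both properties follow. ∎

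**Lemma 3.12.** Let $M=(4\mu+1)^\mu$. Suppose that an exact draft exists and that $X$ is a draft with $e(X)\ne0$. Then there is a draft $X'$ with

$$\|e(X')\|_1<\|e(X)\|_1\qquad\text{and}\qquad\sum_l\sum_{t\in H}|X'_l(t)-X_l(t)|\le2\mu M.$$

*Proof.* Apply Lemma 3.11 with an exact draft $Y$, and write $e=e(X)$. The vectors $v^a=(\sum_lf^a_l(t))_{t\in H}$ have integer entries in $[-2,2]$ and sum to $e$. For each $t\in H$, append $|e_t|$ copies of the $t$th unit vector multiplied by $-\operatorname{sgn}(e_t)$. The enlarged family sums to zero.

Partition this family into minimal nonempty zero-sum subfamilies, and choose one that contains an appended vector. By Lemma 2.4, it has an ordering whose partial sums lie in $[-2\mu,2\mu]^\mu$. Its nonempty partial sums are distinct by minimality, so it has at most $M$ members.

Let $I$ index the vectors $v^a$ in this subfamily, and set $X'=X+\sum_{a\in I}f^a$. The vector $e'=\sum_{a\in I}v^a$ is the negative of the sum of the subfamily's appended vectors. Thus $e'\ne0$, and each $e'_t$ lies between $0$ and $e_t$. It follows that $e(X')=e-e'$ has smaller $\ell_1$ norm than $e$. Finally, each $f^a$ has $\ell_1$ norm at most $2\mu$ on $[\ell]\times H$. ∎

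*Proof of Theorem 3.3.* For each candidate $\gamma$ for which (2) has a solution $R$, do the following.

First construct a draft. By Lemma 2.3, round each $R_l(t_i)$, for $0\le i\le Q$, up or down so that (c) and (d) hold on the pairs $t_{i-1},t_i$. On $H$, set $X_l=\lfloor R_l\rfloor$ if $X_l(t_0)=\lfloor R_l(t_0)\rfloor$, and set $X_l=\lceil R_l\rceil$ otherwise. Rounding all values in one direction preserves integer bounds on values and on differences. So $X$ is a draft, and $\|e(X)\|_1\le\mu\ell$.

Next, enumerate the integer changes on $[\ell]\times H$ of $\ell_1$ norm at most $2\mu M$. There are at most $(2\mu\ell+1)^{2\mu M}$ of them. For each change, test three conditions: the constraints within $H$ hold, the error norm decreases, and new values at $t_1,\dots,t_Q$ can complete a draft. The last test is an instance of Lemma 2.3. If a change passes, adopt the completed draft and repeat. This process stops after at most $\mu\ell$ improvements.

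By Lemma 3.12, the process ends with an exact draft whenever one exists. In particular, it succeeds for $\gamma=\gamma^*(T)$ if this is finite. Apply Lemma 3.10 to the least successful candidate, and report $\gamma^*(T)=\infty$ if there is none. The running time is $N^{2^{O(\delta^{-2}\log(1/\delta))}}$. ∎

### 3.3 Proof of Theorem 3.5

We reduce from Independent Set. The input is a graph with $\nu$ vertices and edges $e_1,\dots,e_\lambda$, where $\lambda\ge1$, together with an integer $1\le K<\nu$. We first encode it as a problem about words. Set

$$\phi=\lambda\nu,\qquad\kappa=K+\phi+\nu,\qquad\theta_a=(a+3)\kappa-K-a\nu\quad(0\le a\le\lambda).$$

For $1\le a\le\lambda$, these numbers satisfy

$$\theta_{a-1}<(a+2)\kappa,\qquad(a+2)\kappa+K\le\theta_a-(\nu-K).\tag{3}$$

The alphabet consists of the vertices and two further letters, $\mathsf A$ and $\mathsf F$. A word is *balanced* if every $\kappa$ consecutive letters include each vertex at least once and $\mathsf A$ at most $\phi$ times. We create the following *jobs*, each with a letter and a due date.

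| Due date | Jobs |
|---|---|
| $\kappa+K$ | one for each vertex, and $\kappa+K-\nu$ for $\mathsf F$ |
| $2\kappa$ | one for each vertex, and $\phi$ for $\mathsf A$ |
| $\theta_0$ | one for each vertex, and $\phi$ for $\mathsf A$ |
| $\theta_a-1$, for $1\le a\le\lambda$ | one for each vertex outside $e_a$, and $\kappa-2\nu$ for $\mathsf F$ |
| $\theta_a$, for $1\le a\le\lambda$ | one for each endpoint of $e_a$ |

A word is *timely* if, for every $t$, each letter occurs in the first $t$ positions at least as often as it has jobs due by $t$. For $t\in\{\kappa+K,2\kappa,\theta_0,\dots,\theta_\lambda\}$, exactly $t$ jobs are due by $t$. At these times, the letter counts of a timely word therefore equal the job counts.

**Lemma 3.13.** A balanced, timely word of length $\theta_\lambda$ exists if and only if the graph has an independent set of size $K$.

*Proof.* Suppose such a word exists. It has $\phi$ copies of $\mathsf A$ in $(\kappa+K,2\kappa]$, so balance excludes $\mathsf A$ from $(2\kappa,2\kappa+K]$. The longer interval $(2\kappa,\theta_0]$ contains no $\mathsf F$ and contains each vertex exactly once. Hence $(2\kappa,2\kappa+K]$ holds a set $I$ of $K$ distinct vertices.

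Each $v\in I$ occurs three times by position $2\kappa+K$. By balance, it occurs at least $a+3$ times by position $(a+2)\kappa+K$, which precedes $\theta_a$ by (3). It occurs exactly $a+3$ times by $\theta_a$, so it is not the letter at $\theta_a$. On the other hand, the counts at $\theta_a$ are exact, so the letter there must have a job due exactly at $\theta_a$. That letter is an endpoint of $e_a$. Thus every edge has an endpoint outside $I$.

Conversely, let $I$ be an independent set of size $K$, and let $J$ be its complement. Regard both as words in a fixed order. Fill the first $\theta_0$ positions with

$$\mathsf F^{\kappa-\nu}\,I\,J\quad\mathsf F^K\mathsf A^\phi\,I\,J\quad I\,\mathsf A^\phi J .$$

For $1\le a\le\lambda$, fill $(\theta_{a-1},\theta_a]$ as follows. Put $I$ in positions $((a+2)\kappa,(a+2)\kappa+K]$. Put the vertices of $J$ in the last $\nu-K$ positions, ending with an endpoint of $e_a$. Put $\mathsf F$ everywhere else. This is possible by (3) and the independence of $I$. Comparing with the table shows that the word is timely.

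The two runs of $\mathsf A$ start exactly $\kappa$ positions apart, so its upper bound holds. Every vertex occurs in the first $\kappa$ positions and in the last $\kappa$ positions. Successive occurrences of a vertex are at most $\kappa$ apart. This is immediate for $I$ and within the first $\theta_0$ positions. Each later gap for a vertex of $J$ is at most $(\kappa-\nu)+(\nu-K)<\kappa$. So the word is balanced. ∎

*Proof of Theorem 3.5.* Set

$$C=\theta_\lambda+1,\qquad\gamma=1+1/C,\qquad k=(C+1)\kappa,\qquad T=(C+1)C.$$

Create a group for each letter and one more group $\mathsf Z$. The quotas $(b_l,u_l)$ are $(1,\kappa)$ for each vertex, $(0,\phi)$ for $\mathsf A$, $(0,\kappa)$ for $\mathsf F$, and $(C\kappa,C\kappa)$ for $\mathsf Z$.

There are $C-1$ jobs, and each due date $i$ satisfies $\kappa<i<C$. Turn each job due at $i$ into an item of its letter's group, with its own true rank in $[iC,(i+1)C)$. Give all other true ranks in $[C^2]$ to items of $\mathsf Z$. Then append $T$ more items of every group. The instance has polynomial size.

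The deadlines are $d_j=j+\lfloor j/C\rfloor$. The positive integers not of this form are $y_i=i(C+1)-1$, for $i\ge1$. A job due at $i$ has its deadline strictly between $y_i$ and $y_{i+1}$. The items with deadline at most $T$ are exactly $1,\dots,C^2$.

Suppose a balanced, timely word exists. Extend it to length $C$ by repeating the letter $\kappa$ positions earlier, which preserves balance. Form a pattern with the $i$th letter at position $y_i$ and with $\mathsf Z$ elsewhere. Every window contains exactly $\kappa$ consecutive positions $y_i$, so it is fair. The count $S_{\mathsf Z}(t)$ is the number of all deadlines up to $t$, so it is at least $D_{\mathsf Z}(t)$. Timeliness gives $S_l(t)\ge D_l(t)$ for the other groups. By Lemma 3.9, $\gamma^*(T)\le\gamma$.

Conversely, suppose a ranking is fair in the top $T$ ranks and has underranking at most $\gamma$. Every window has exactly $C\kappa$ items of $\mathsf Z$, so their positions in $[T]$ repeat with period $k$. The items with deadline at most $k$ are $1,\dots,C\kappa$, and all of them belong to $\mathsf Z$. Hence $S_{\mathsf Z}(t)$ is at least the number of integers in $[t]$ that are not of the form $y_i$. This holds first for $t\le k$, and then for all $t\le T$ by periodicity. In other words, the $i$th rank not held by $\mathsf Z$ is at least $y_i$.

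Delete $\mathsf Z$ from the top $T$ ranks and read off the remaining groups as a word. All jobs lie in the top $T$ ranks, so this word has length at least $\theta_\lambda$. Any $\kappa$ consecutive letters are exactly the remaining letters of some fair window, so the word is balanced. A job due at $i$ has rank less than $y_{i+1}$, so it is among the first $i$ letters. The word is therefore timely. By Lemma 3.13, applied to its first $\theta_\lambda$ letters, the graph has an independent set of size $K$. This proves NP-hardness.

Finally, $\gamma\le2$, and any underranking larger than $\gamma$ exceeds it by at least $1/N^2$. Theorem 3.3 with $\delta=1/(3N^2)$ would thus decide whether $\gamma^*(T)\le\gamma$. ∎

## 4 Conclusion

Requiring exact group fairness in every $k$ consecutive ranks costs no more worst-case underranking than requiring it in disjoint blocks. A greedy algorithm attains the optimal bound for every group simultaneously. On a given input, the smallest underranking is NP-hard to compute, but it can be approximated arbitrarily well without violating any constraint.

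Our results are theoretical, and we have not evaluated the algorithms on data. Algorithm 1 is fast, whereas the exponent in the approximation scheme is too large for practical use. We leave open whether there is a scheme with running time $f(\delta)\,N^{O(1)}$, and whether the exact problem is tractable for a fixed number $\ell\ge3$ of groups. As in [GDL21], all guarantees are relative to the supplied true ranking.
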